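\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}
\title{Optimal Privacy and Utility Tradeoffs: Over-the-Air Sparse Estimation Beyond Affine Estimators and Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of a sparse Bernoulli model over a Gaussian multiple-access channel (MAC) under power and conditional mutual information constraints. Zhan optimized this problem over affine estimators and obtained privacy from local Gaussian noise. We remove both restrictions. Without privacy, we determine the minimax error over all encoders and estimators up to universal constants, at every power. With privacy, we do the same for all schemes that add Gaussian noise, and we show that no other scheme is better in order at low power. At high power, layered compound Poisson noise does better and matches a trusted curator. For $n$ users, dimension $n^2$, and constant sparsity, privacy level and signal-to-noise ratio, the earlier error is $\Theta(1)$, the best error with Gaussian noise is $\Theta(\sqrt{\log n}/n)$, and the minimax error is $\Theta((\log^* n)/n)$. We also find the exact leading constant when the number of users is large.
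\end{abstract}

\section{Introduction}
When many wireless devices transmit at once, the channel adds their signals. A processor that only needs a population mean can read it from this sum, and the sum also helps to hide each device's sample. Over-the-air transmission is therefore attractive for private estimation and learning \cite{zhan,seif}. It is natural to ask how much accuracy a given amount of power and privacy allows.

Zhan \cite{zhan} considered this question for $d$ Bernoulli parameters whose sum is at most $m$. Theorem~1 of that work optimizes coordinatewise encoders and affine estimators. Theorem~2 adds local Gaussian noise so that the conditional mutual information of each sample, a metric related to differential privacy \cite{cuff}, is at most $\epsilon$. With enough power the resulting error has order $\min\{m,\,m/n+md/(n^2\epsilon)\}$. No converse for general schemes is given.

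Lee, Barnes and \"Ozg\"ur \cite{lee} proved over-the-air converses for dense models, using the Fisher information bound of \cite{barnes}. That bound also gives the order $d^2/(n^2\epsilon)$ of the privacy cost in the dense case. Feldman, Lyu and Talwar \cite{flt} recently gave tight information bounds for dense mean estimation and selection with centralized data. For sparse models, \cite{sparse} uses compressed sensing to save channel uses. With a trusted curator, Dagan and Kur \cite{dagan} showed that bounded noise can save a root-logarithmic factor over Gaussian noise under approximate differential privacy. To our knowledge, the minimax rate of the sparse problem in \cite{zhan} has remained open, with or without privacy.

In this work we prove converses for arbitrary encoders and estimators and give schemes that match them. A standard nonlinear estimator already improves on \cite{zhan} by a polynomial factor. Our first contribution is to show that no encoder improves on it without privacy, at low power, or when the added noise is Gaussian. Our second contribution is the minimax rate at high power, which needs non-Gaussian noise and contains an iterated logarithm. For the remaining parameters our bounds differ by at most the square root of a logarithm.

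Section II states the problem. Section III treats uncoded transmission and its converses. Section IV constructs the new noise, proves its optimality and compares the rates. Section V concludes, and the appendices prove the lemmas.

\section{Problem Formulation}
Each of $n$ users holds an independent sample $U_i\sim p_\theta$ from the following family. The case $m=d$ is the product Bernoulli model.
\begin{definition}
For $1\le m\le d$, the $m$-sparse Bernoulli model is $p_\theta=\prod_{j=1}^d\mathrm{Bernoulli}(\theta_j)$ with $\theta\in\Theta=\{\theta\in[0,1]^d:\sum_j\theta_j\le m\}$.
\end{definition}

User $i$ computes $X_i\in\mathbb R^s$ from $U_i$ and private randomness. We allow any $s\ge d$, which includes the choice $s=d$ in \cite{zhan}. The processor forms an estimate $\hat\theta$ from
\begin{equation}
Y=\sum_{i=1}^nX_i+Z,\qquad Z\sim\mathcal N(0,\sigma_0^2I_s).
\end{equation}
Let $U_{-i}$ denote the other users' samples. A scheme is \emph{admissible} if, for all $i$ and $\theta\in\Theta$,
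\begin{equation}
\E_\theta\|X_i\|^2\le sP,\qquad I_\theta(Y;U_i\mid U_{-i})\le\epsilon .
\end{equation}
Here $\epsilon\in(0,\infty]$, and $\epsilon=\infty$ means no privacy constraint. Let $R^*$ be the infimum of $\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|^2$ over admissible schemes.

\begin{definition}
A scheme is \emph{Gaussian} if each $X_i$ is an arbitrary deterministic function of $U_i$ plus an independent Gaussian vector of any fixed covariance, possibly zero. The estimator is arbitrary. The minimax error over admissible Gaussian schemes is $R_G$.
\end{definition}

All schemes in \cite{zhan} are Gaussian. Our converses allow different users to use different encoders, while our schemes use a common one.

Logarithms are natural. The constants $C,c_0$ and those hidden in $\lesssim,\gtrsim,\asymp$ are universal, and $C$ may change between lines. We write $\log^*x$ for the least number of applications of $\log$ that brings $x$ to at most $1$, and $\kl(\cdot\|\cdot)$ for binary relative entropy. Put
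\begin{equation}
\gamma=\frac{sP}{2\sigma_0^2},\qquad \eta=\min\{\gamma,\epsilon\},\qquad \tau=\sqrt{\frac{m}{n^2\eta}},
\end{equation}
\begin{equation}
\Phi(t)=\min\Big\{m,\ mt\sqrt{\log(e+dt/m)},\ dt^2\Big\},\qquad \Psi(t)=\min\{m,\ mt,\ dt^2\}.
\end{equation}
In this notation the errors in \cite{zhan} have order $\min\{m,\,m/n+d\tau^2\}$.

By scaling we take $\sigma_0=1$. If $(X,V)$ is independent of $Z$, the Gaussian maximum entropy bound gives, for any function $c$,
\begin{equation}\label{cap}
I(X;X+Z\mid V)=h(X+Z\mid V)-h(Z)\le\tfrac12\E\|X-c(V)\|^2 .
\end{equation}
In particular $I_\theta(Y;U_i\mid U_{-i})\le I_\theta(X_i;X_i+Z)\le\gamma$. Call a randomized map from $(U_1,\dots,U_n)$ to $\hat\theta$ an \emph{$\eta$-private mechanism} if $I_\theta(\hat\theta;U_i\mid U_{-i})\le\eta$ for all $i$ and $\theta\in\Theta$. Every admissible scheme induces such a mechanism. Since all the bits $U_{ij}$ are independent, such a mechanism satisfies
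\begin{equation}\label{split}
\sum_j I_\theta(U_{ij};\hat\theta,U_{-i})\le I_\theta(U_i;\hat\theta,U_{-i})\le\eta .
\end{equation}

\section{Over-the-Air Estimation: Arbitrary Encoders and Estimators}
We first find the order of the minimax error. We then find its leading constant when there are many users.

\subsection{Minimax Optimal Over-the-Air Estimation}
\begin{theorem}\label{thm1}
For the $m$-sparse Bernoulli model:

(1) For all values of the parameters,
\begin{equation}
R_G\asymp\frac mn+\Phi(\tau),\qquad \frac mn+\Psi(\tau)\lesssim R^*\le R_G .
\end{equation}

(2) There is $c_0>0$ such that if $\gamma\le\max\big\{\epsilon,\ c_0\sqrt{\epsilon/m}\,/\log^2(2nd)\big\}$, and in particular if $\epsilon=\infty$, then
\begin{equation}
R^*\asymp\frac mn+\Phi(\tau).
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Achievability.} The function $\Phi$ is the classical rate for $\ell_1$ balls in Gaussian noise \cite{dj}, and projection is a standard way to denoise private answers \cite{ntz}. We use it in this form.
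\begin{lemma}\label{proj}
Let $\bar U=\frac1n\sum_iU_i$, let $w_1\sim\mathcal N(0,t^2I_d)$, and let $w_2$ be any random vector. The Euclidean projection $\hat\theta$ of $\bar U+w_1+w_2$ onto $\Theta$ satisfies
\[
\E_\theta\|\hat\theta-\theta\|^2\lesssim \frac mn+\Phi(t)+\min\{m,\ \E\|w_2\|^2,\ m\E\|w_2\|_\infty\}.
\]
\end{lemma}
Each user sends $gU_i$ in the first $d$ channel uses, where $g^2=2\eta/m$. This is admissible by \eqref{cap}. Projecting those coordinates of $Y/(ng)$ onto $\Theta$ gives error $\lesssim m/n+\Phi(\tau)$, since $1/(ng)\le\tau$.

\emph{The terms $m/n$ and $\Psi$.} Put independent uniform priors on $\lfloor m\rfloor$ coordinates and set the others to zero. Even with all samples available, the Bayes error is $\lfloor m\rfloor/(6(n+2))\gtrsim m/n$. For $\Psi$ we use a version of the van Trees argument \cite{gill,barnes} that keeps the exact constant.
\begin{lemma}\label{vt}
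Let $1\le k\le d$ be an integer, let $0<p\le\frac12$ and suppose $kp\le m$. Put
\[
r_0=p(1-p)\Big(\frac1n+\frac{k}{2n^2\eta}\Big),\qquad \delta=\frac{\sqrt{r_0}}p .
\]
Every $\eta$-private mechanism has worst-case error at least $kr_0(1-C\delta^{1/3})$.
\end{lemma}
Fix a large constant $M$. We may assume $\tau\le1/(2M)$, because increasing $\eta$ enlarges the class of mechanisms and $\Psi(1/(2M))\gtrsim m$. We may also assume $n\tau\ge1$, since otherwise $\Psi(\tau)\le m/n$. Take
\[
p=\min\{\tfrac12,\max\{M\tau,m/d\}\},\qquad k=\min\{d,\lfloor m/p\rfloor\}.
\]
Then $m/2\le kp\le m$ and $\delta^2\le1/(np)+\tau^2/p^2\le2/M$. For $M$ large enough the error is at least $kr_0/2\ge k\tau^2/16$. As $k\gtrsim\min\{m/\tau,d\}$, every $\eta$-private mechanism has worst-case error
\begin{equation}\label{psi}
\gtrsim m/n+\Psi(\tau).
\end{equation}

\emph{The term $\Phi$.} For $0<a\le1$ with $k=m/(2a)\le d$, define the \emph{spike prior}: the $\theta_j$ are independent, equal to $a$ with probability $k/d$, and zero otherwise. Here $k$ need not be an integer. The main step is to show that no encoder conveys much more information about this prior than uncoded transmission.
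\begin{lemma}\label{info}
Consider an admissible scheme and a spike prior with $na\ge1$.

(a) If the scheme is Gaussian or $\gamma\le\epsilon$, then $I(\theta;Y)\le3n^2a\eta$.

(b) If $\gamma\ge n^{-2}$, then $I(\theta;Y)\le5n^2a\epsilon+Cnm\gamma\log^2(2nd)$.
\end{lemma}
\begin{lemma}\label{fano}
If $k\ge16$, $d/k\ge500$ and $I(\theta;Y)\le\frac k{32}\log\frac dk$ under the spike prior, then the worst-case error over $\Theta$ is at least $ma/128$.
\end{lemma}
Let $u=d\tau/m$ and $L=\log(e+u)$. If $\tau\ge1$ or $u\le8000$, then $\Phi(\tau)\lesssim\Psi(\tau)$ and \eqref{psi} suffices. Otherwise take $a=\min\{1,\tau\sqrt L\}/32\ge\tau/32$. Then
\[
k\ge16,\qquad d/k\ge u/16\ge500,\qquad \log(d/k)\ge L/2,\qquad \Phi(\tau)\le32ma .
\]
If $na<1$, then \eqref{psi} again suffices, so let $na\ge1$.

We claim that $I(\theta;Y)\le6n^2a\eta$ for Gaussian schemes, and for all schemes under the hypothesis of part (2). Lemma~\ref{info}(a) covers every case except $\epsilon<\gamma\le c_0\sqrt{\epsilon/m}/\log^2(2nd)$. In that case $\eta=\epsilon$, and $\tau<1$ gives $\gamma>n^{-2}$. The last term in Lemma~\ref{info}(b) is at most $Cc_0n\sqrt{m\epsilon}=Cc_0n^2\tau\epsilon$, which is at most $n^2a\epsilon$ for small $c_0$. This proves the claim. Finally,
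\[
6n^2a\eta=\frac{12ka^2}{\tau^2}\le\frac{12kL}{1024}\le\frac k{32}\log\frac dk ,
\]
so Lemma~\ref{fano} gives error $\gtrsim\Phi(\tau)$.
\end{IEEEproof}

\subsection{The Exact Constant for Many Users}
\begin{proposition}\label{sharp}
Let $p=\min\{m/d,1/2\}$, $r_0=p(1-p)\big(\frac1n+\frac d{2n^2\eta}\big)$ and $\delta=\sqrt{r_0}/p$. Then
\begin{equation}
(1-C\delta^{1/3})\,dr_0\le R^*\le dr_0 .
\end{equation}
\end{proposition}
\begin{IEEEproof}
The lower bound is Lemma~\ref{vt} with $k=d$. For the upper bound send $g(U_i-p\mathbf 1)$ in the first $d$ channel uses, where $g^2=2\eta/(dp(1-p))$. Its energy is $g^2\sum_j(\theta_j(1-2p)+p^2)\le2\eta$, so it is admissible. The estimator $p\mathbf 1+Y/(ng)$ has error $\sum_j\theta_j(1-\theta_j)/n+d/(ng)^2\le dr_0$.
\end{IEEEproof}

The first branch of the error formulas in \cite{zhan} equals $dr_0\cdot n/(\sqrt n+1)^2$. Thus that expression is asymptotically minimax among all schemes whenever $\delta\to0$, even if $m,d,P,\epsilon$ vary with $n$.

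\section{Beyond Gaussian Noise: Optimal Conditional Mutual Information Privacy}
By Theorem~\ref{thm1}, raising $\gamma$ above $\epsilon$ does not change the order of $R_G$. We now spend the extra power on better noise. Infinitely divisible noise is a standard way to share noise generation among users (see \cite{hm}). Following the principle of \cite{dagan}, we also want its largest coordinate to be small. We obtain both properties by using the same Poisson counts in all $d$ coordinates.

\subsection{Layered Over-the-Air Estimation Schemes}
\begin{definition}[Layered Schemes]
A \emph{layer} is a pair $(\lambda,\nu)$, where $\lambda>0$ and $\nu$ is a symmetric, finitely supported law on $\mathbb R$. Independently for each layer, user $i$ draws a $\mathrm{Poisson}(\lambda/n)$ number of independent vectors with law $\nu^{\otimes d}$. Let $N_i$ be the sum of all these vectors. The user sends $g(U_i+N_i)$ in the first $d$ channel uses. The processor projects those coordinates of $Y/(ng)$ onto $\Theta$.
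\end{definition}

\begin{theorem}\label{thm2}
Suppose $n\min\{1,\gamma/d\}\ge\log(e+d/m)$, and let $\Lambda=\big(\log^*\frac d{mn}-\log^*\frac\epsilon m\big)_+$. Then
\begin{equation}
R^*\asymp\frac mn(1+\Lambda)+\Psi(\tau),
\end{equation}
and a layered scheme attains this rate. It is also the minimax rate of a trusted curator who may use any $\epsilon$-private mechanism.
\end{theorem}

For $s=d$ and a fixed ratio $P/\sigma_0^2$, the hypothesis only asks for a number of users logarithmic in $d/m$.

\begin{IEEEproof}
\emph{Privacy.} Let $\mathbf M$ list, for each layer, the total number of vectors drawn by all users. Its entries are independent and Poisson with the means $\lambda$. Given $\mathbf M$, the coordinates of $N=\sum_iN_i+Z/g$ are i.i.d. Let $\zeta$ be one of them, and define the \emph{leakage}
\[
K=\E\,D\big(P_{\zeta+1\mid\mathbf M}\,\big\|\,P_{\zeta\mid\mathbf M}\big).
\]
With no layers, $K=g^2/2$. Using $P_{N\mid\mathbf M}$ as a reference law gives
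\begin{equation}\label{leak}
I_\theta(Y;U_i\mid U_{-i})\le I_\theta(U_i;U_i+N\mid\mathbf M)\le K\,\E_\theta\|U_i\|_1\le Km .
\end{equation}
Two kinds of layers reduce the leakage.
\begin{lemma}\label{layer}
Let $h\ge1$ and $w\ge2$ be integers, and let the current leakage be at most $K$.

(a) Adding the \emph{sign layer} $(8h,\mathrm{Unif}\{\pm\frac1{2h}\})$ leaves leakage at most $6h+e^{-h}K$.

(b) Adding the \emph{smooth layer} $(3,\nu_w)$, where $\nu_w(x)\propto(w+1-|x|)^2$ on $\{-w,\dots,w\}$, leaves leakage at most $72/w^2+K/8$.
\end{lemma}
Put $\rho=d/(mn)$, $K_0=\log(e+\rho)$ and $K_*=e^{42}$; we do not optimize constants. We will choose $g^2/2\le K_0$. Starting at $l=0$, and as long as $K_l>\max\{K_*,\epsilon/m\}$, add a sign layer with $h_l=\lceil\log K_l\rceil$. The leakage is then at most $K_{l+1}=6\log K_l+7$.

For $x\ge42$ we have $6\log(6x+7)+7\le x$. Hence every two steps lower $\log^*K_l$ by at least one. If any step is taken then $K_0\le\rho$, so there are at most $2(\Lambda+1)$ sign layers. Their parameters satisfy $h_l\ge42$ and $h_{l+1}\le h_l/2$.

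Next let $J\ge0$ be the least integer with $K_*4^{-J}\le\epsilon/m$. If $J=0$, the leakage is already at most $\epsilon/m$. Otherwise it is at most $K_*$, and we add smooth layers with $w=2,4,\dots,2^J$. By induction, the leakage after the $j$th of these is at most $K_*4^{-j}$. In both cases \eqref{leak} gives the privacy constraint.

\emph{Power and error.} Let $b=1+\sqrt{m/\epsilon}$, so that $2^J\lesssim b$. Let $V$ be the variance of one coordinate of $\sum_iN_i$. A sign layer contributes $2/h_l$ to $V$ and at most $4$ to $\E\|\sum_iN_i\|_\infty$. A smooth layer contributes at most $3w^2$ and $3w$. Therefore
\[
V\lesssim b^2,\qquad \E\Big\|\sum_iN_i\Big\|_\infty\lesssim b+\Lambda .
\]
Choose $g^2/2=\min\{K_0,\ \gamma/(m+dV/n)\}$. Then $\E_\theta\|X_i\|^2\le g^2(m+dV/n)\le2\gamma$, as required. Lemma~\ref{proj}, with $t=1/(ng)$ and $w_2=\sum_iN_i/n$, bounds the error by a constant times
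\[
\frac mn(1+\Lambda)+\Psi(b/n)+\Phi(t).
\]
Since $b/n\le1/n+\tau$, we have $\Psi(b/n)\lesssim m/n+\Psi(\tau)$.

It remains to bound $\Phi(t)$. If $g^2=2K_0$, then $t\le1/n$ and $\Phi(t)\le mt\sqrt{K_0}\le m/n$. Otherwise, with $L_0=\log(e+d/m)$, the hypothesis $\gamma\ge dL_0/n$ gives
\[
t^2\le\max\Big\{\frac m{nd},\ \frac V{n^2L_0}\Big\}.
\]
If the first entry is larger, then $\Phi(t)\le dt^2\le m/n$. If the second is larger, then $\Phi(t)\le\Psi(t\sqrt{L_0})\lesssim\Psi(b/n)$. This proves the upper bound.

\emph{Converse.} Combine \eqref{psi} with the following lemma.
\begin{lemma}\label{star}
If $n\ge\log(e+d/m)$, every $\epsilon$-private mechanism has worst-case error $\gtrsim m\Lambda/n$.
\end{lemma}
Both bounds apply to a trusted curator when $\eta=\epsilon$. When $\eta=\gamma$, we have $\Psi(\tau)\le md/(n^2\gamma)\le m/n$, so the curator's rate is again the same.
\end{IEEEproof}

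\subsection{Minimax Estimation Error: Affine Vs Gaussian Vs Optimal}
Table~\ref{tab} evaluates the rates for $m=1$ and $s=d=n^2$. The error of the affine schemes does not tend to zero in any row. Rows two and three show that all Gaussian schemes, including those with nonlinear encoders, lose an unbounded factor.

The last row shows that Theorem~\ref{thm2} needs some condition on the power. In that row the privacy constraint alone would cost order $n^{-1/2}$, and the power constraint alone would cost order $n^{-2/3}\sqrt{\log n}$. Together they cost order $\sqrt{(\log n)/n}$, which exceeds the sum of the two by an unbounded factor.

\begin{table}[ht]
\centering
\caption{Order of the worst-case error for $m=1$ and $s=d=n^2$, as $n\to\infty$.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\epsilon$&$\gamma$&schemes of \cite{zhan}&$R_G$&$R^*$\\ \hline
$\infty$&$1$&$1$&$\sqrt{\log n}/n$&$\sqrt{\log n}/n$\\ \hline
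$1$&$d$&$1$&$\sqrt{\log n}/n$&$(\log^*n)/n$\\ \hline
$1/n$&$d$&$1$&$\sqrt{(\log n)/n}$&$1/\sqrt n$\\ \hline
$1/n$&$n^{-2/3}$&$1$&$\sqrt{(\log n)/n}$&$\sqrt{(\log n)/n}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We determined the minimax rate of over-the-air sparse Bernoulli estimation for $s\ge d$ without privacy, and with privacy at both low and high power. Uncoded transmission followed by projection is order-optimal in the first two cases and among all Gaussian schemes. At high power, layered Poisson noise reaches the rate of a trusted curator. Outside the conditions of Theorems~\ref{thm1}(2) and~\ref{thm2}, we determine $R^*$ only within a factor $O(\sqrt{\log(e+d\tau/m)})$. Locating the transition between the two rates remains open.

\appendices
\section{Proof of Lemma~\ref{proj}}
Put $\Delta=\hat\theta-\theta$ and $w_0=\bar U-\theta$. Then $\|\Delta\|^2\le\|\Delta\|_1\le2m$. Since $\Theta$ is convex, $\|\Delta\|^2\le\langle w_0+w_1+w_2,\Delta\rangle$. Hence, for any $\lambda_0,\lambda_1,\lambda_2\ge0$,
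\[
\frac{\|\Delta\|^2}4\le\sum_{l=0}^2\Big(\langle w_l,\Delta\rangle-\frac{\|\Delta\|^2}4\Big)\le\sum_{l=0}^2\Big(2m\lambda_l+\sum_j(|w_{lj}|-\lambda_l)_+^2\Big).
\]
Take $\lambda_0=0$ and use $\E\|w_0\|^2\le m/n$. Take $\lambda_2=0$ or $\lambda_2=\|w_2\|_\infty$. For the Gaussian term, $\E(|w_{1j}|-\lambda)_+^2\le t^2e^{-\lambda^2/(2t^2)}$. The choice $\lambda_1=0$ gives $dt^2$, and the choice $\lambda_1=t\sqrt{2\log(e+dt/m)}$ gives at most $2m\lambda_1+mt$. Together with the bound $2m$, these prove the lemma.

\section{Proof of Lemma~\ref{vt}}
We start with an inequality for one bit. For $0<t<1$ let $\omega(x)=t(1-t)+(1-2t)(x-t)/3$, which lies in $(0,1)$ for $x\in[0,1]$. With $t_z=t+z(x-t)$, Taylor's formula gives
\[
\kl(x\|t)=(x-t)^2\int_0^1\frac{1-z}{t_z(1-t_z)}\,dz\ge\frac{(x-t)^2}{2\omega(x)} ;
\]
compare \cite{massart}. The inequality uses $t_z(1-t_z)\le t(1-t)+(1-2t)z(x-t)$ and Jensen's inequality for the density $2(1-z)$, whose mean is $1/3$. Let $B\sim\mathrm{Bernoulli}(t)$ and let $V$ be bounded. Take $x=\E[B\mid V]$. Since $\omega$ is affine, Cauchy--Schwarz gives
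\begin{equation}\label{bit}
\E[V(B-t)]\le\sqrt{2I(B;V)\,\E[V^2\omega(B)]}.
\end{equation}

Put $\kappa=\delta^{1/3}$. We may assume that $\kappa$ is small, since otherwise the claim is trivial. Let $v_0=p(1-p)$ and $\ell=\sqrt{r_0}/\kappa=p\kappa^2$. From $r_0\ge p/(2n)$ we get $(np)^{-1/2}\le\sqrt2\kappa^3$, and in particular $np\ge1$.

Draw $\theta_1,\dots,\theta_k$ independently from the density $\varphi(t)=\frac2\ell\sin^2\frac{\pi(p-t)}\ell$ on $[p-\ell,p]$, and set the other coordinates to zero. This prior is supported in $\Theta$, and $\int\varphi'^2/\varphi=4\pi^2/\ell^2$. Clip $\hat\theta_1,\dots,\hat\theta_k$ to the same interval, which cannot increase the error. For a uniform index $J\in\{1,\dots,k\}$ write
\[
t=\theta_J,\quad v=t(1-t),\quad T=\hat\theta_J,\quad B_i=U_{iJ},\quad \bar B=\tfrac1n\textstyle\sum_iB_i,\quad W=T-\bar B .
\]
Note that $(1-\kappa^2)v_0\le v\le v_0$. It suffices to bound $r=\E(T-t)^2$ from below, and we may assume $r\le r_0$.

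The score for $\theta_J$ is $n(\bar B-t)/v$. Integration by parts therefore gives
\[
A:=n\E[(T-t)(\bar B-t)]=\E v-\E\Big[(T-t)\Big(1-2t+v\frac{\varphi'(t)}{\varphi(t)}\Big)\Big]\ge\E v-\sqrt{r_0}\Big(1+\frac{2\pi v_0}\ell\Big)\ge(1-C\kappa)v_0 .
\]
Expanding the square in $W=(T-t)-(\bar B-t)$, we obtain
\begin{equation}\label{rw}
r=\E W^2+\frac{2A-\E v}n\ge\E W^2+(1-C\kappa)\frac{v_0}n .
\end{equation}

Given $(\theta,J)$, the variable $V_i=W+(B_i-t)/n$ is a function of $(\hat\theta,U_{-i})$. By \eqref{split}, $I(B_i;V_i\mid\theta,J)\le\eta/k$. Also $\frac1n\sum_i\E[V_i(B_i-t)]=A/n$. Apply \eqref{bit} given $(\theta,J)$, average over $(\theta,J,i)$ by Cauchy--Schwarz, and then use the triangle inequality in $L^2$. This yields
\begin{equation}\label{aw}
\frac An\le\sqrt{\frac{2\eta}k}\Big(\sqrt{\E[W^2\omega(\bar B)]}+\frac{\sqrt{v_0}}n\Big).
\end{equation}
We have $|W|\le\ell+|\bar B-t|$ and $\E(\bar B-t)^4\le4p^2/n^2$. Hence
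\[
\E[W^2\omega(\bar B)]\le v_0\E W^2+C\big(\ell^2\sqrt{p/n}+(p/n)^{3/2}\big)\le v_0(\E W^2+C\kappa r_0).
\]
Let $r_1=v_0k/(2n^2\eta)=r_0-v_0/n$. Since $1/n\le2\kappa^3\sqrt{r_0}$, inequality \eqref{aw} becomes $\sqrt{r_1}\le\sqrt{\E W^2+C\kappa r_0}+C\kappa\sqrt{r_0}$. Thus $\E W^2\ge r_1-C\kappa r_0$, and \eqref{rw} gives $r\ge(1-C\kappa)r_0$.

\section{Proof of Lemma~\ref{info}}
Under the spike prior, a single sample has marginal law $p_{\bar\theta}$, where $\bar\theta=\bar p\mathbf 1\in\Theta$ and $\bar p=m/(2d)$. We use the constraints only at $\bar\theta$, so it does not matter that the prior can leave $\Theta$.

Let $F_i$ be a centered, square integrable vector that depends only on $U_i$ and on randomness private to user $i$. We claim that, under the prior,
\begin{equation}\label{corr}
\E\Big\|\sum_iF_i\Big\|^2\le(1+na)\sum_i\E\|F_i\|^2 .
\end{equation}
This is tensorization of maximal correlation \cite{wits}. Expand $\E[F_i\mid U_i]$ in the orthonormal functions $\chi_S=\prod_{j\in S}(U_{ij}-\bar p)/\sqrt{\bar p(1-\bar p)}$, $S\ne\emptyset$. The variables $\E[\chi_S\mid\theta]$ are orthogonal, with second moments $((a-\bar p)/(1-\bar p))^{|S|}\le a$. Hence $\E\|\E[F_i\mid\theta]\|^2\le a\E\|F_i\|^2$. By independence given $\theta$, the left side of \eqref{corr} is at most $\sum_i\E\|F_i\|^2+n\sum_i\E\|\E[F_i\mid\theta]\|^2$. This proves the claim.

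\emph{Part (a).} We may assume $I_{\bar\theta}(X_i;X_i+Z)\le\eta$. If $\gamma\le\epsilon$, this is \eqref{cap}. For a Gaussian scheme, merge all added noise with $Z$ and whiten $Y$. The new inputs are deterministic functions of the samples, and for them this information equals $I_{\bar\theta}(Y;U_i\mid U_{-i})\le\eta$.

Let $V_i=X_i+Z_i$, where the $Z_i$ are fresh standard Gaussian vectors, and put $F_i=X_i-\E[X_i\mid V_i]$. The I-MMSE formula \cite{gsv} states that for square integrable $X$,
\[
I(X;X+Z)=\frac12\int_0^1\E\big\|X-\E[X\mid\sqrt x\,X+Z]\big\|^2\,dx .
\]
The integrand is nonincreasing, so $\E\|F_i\|^2\le2\eta$. The $V_i$ are independent given $\theta$, so $V^n=(V_1,\dots,V_n)$ satisfies $I(\theta;V^n)\le\sum_iI(X_i;V_i)\le n\eta$. By \eqref{cap} and \eqref{corr},
\[
I(\theta;Y)\le I(\theta;V^n)+I\Big(\sum_iX_i;Y\,\Big|\,V^n\Big)\le n\eta+(1+na)n\eta\le3n^2a\eta .
\]

\emph{Part (b).} Center each $X_i$ under $\bar\theta$. The matrix $\sum_i\mathrm{Cov}_{\bar\theta}(X_i)$ has trace at most $2n\gamma$. Let $\Pi$ project onto its eigenspaces with eigenvalue above $1$, so that $\Pi$ has rank $r\le2n\gamma$. Let $\mathcal B_i$ be the event $\{\E[\|X_i\|^2\mid U_i]>1\}$, and put
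\[
\mu_i=(I-\Pi)\E[X_i\mid U_i],\qquad F_i=\mu_i\mathbf 1_{\mathcal B_i^c},\qquad \xi_i=(I-\Pi)X_i-\mu_i .
\]

We first show that privacy forces $e_i=\E\|F_i\|^2\le10\epsilon$. Let $Q_1$ be the law of $(U_i,Y)$ at the fixed parameter $\bar\theta$, and let $Q_0$ be the product of its marginals. Then $\int(\sqrt{dQ_1}-\sqrt{dQ_0})^2\le D(Q_1\|Q_0)\le\epsilon$. In each unit direction in the range of $I-\Pi$, both $Y$ and $Y-X_i$ have variance at most $2$. So under $Q_0$ the statistic $T=\langle F_i,Y\rangle$ has mean $0$ and second moment at most $2e_i$. Under $Q_1$ it has mean $e_i$ and second moment at most $\E\langle F_i,X_i\rangle^2+2e_i\le3e_i$. Cauchy--Schwarz gives
\[
e_i^2\le2(\E_{Q_1}T^2+\E_{Q_0}T^2)\,\epsilon\le10e_i\epsilon .
\]

Return to the prior. Let $V_i$ equal $U_i$ on $\mathcal B_i$ and a dummy symbol otherwise. Then $\mu_i-F_i$ is a function of $V_i$, and
\[
I(\theta;Y)\le\sum_iH(V_i)+\big[h(\Pi Y)-h(\Pi Z)\big]+\big[h((I-\Pi)Y\mid V^n)-h((I-\Pi)Z)\big],
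\]
with differential entropies taken in the respective subspaces. Since $\E\|\sum_iX_i\|^2\le2n^2\gamma$, the first bracket is at most $\frac r2\log(1+2n^2\gamma/r)\le n\gamma\log(1+n)$; it is zero if $r=0$. Given the samples, the $\xi_i$ are independent and centered. By \eqref{cap} and \eqref{corr}, the second bracket is at most
\[
\frac12\E\Big\|\sum_i(F_i-\E F_i+\xi_i)\Big\|^2\le\frac12\sum_i\big((1+na)e_i+\E\|\xi_i\|^2\big)\le5n^2a\epsilon+n\gamma .
\]

It remains to bound $H(V_i)$. Let $\beta=\Prb(\mathcal B_i)\le2\gamma$, and assume $\beta>0$. Give weight $1-\beta$ to the dummy symbol and weight $\beta d^{-\|u\|_1}/e$ to each $u\in\{0,1\}^d$. These weights sum to at most $1$, so the corresponding cross entropy bounds $H(V_i)$. Since $\E e^{\|U_i\|_1}\le e^m$, Jensen's inequality gives $\E[\|U_i\|_1\mid\mathcal B_i]\le m+\log(1/\beta)$. Therefore
\[
H(V_i)\le\beta\Big(2+\log\frac1\beta+\Big(m+\log\frac1\beta\Big)\log d\Big)\lesssim m\gamma\log^2(2nd),
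\]
where we used $\beta\log(1/\beta)\le2\beta\log n+n^{-2}$ and $n^{-2}\le\gamma$. Adding the three bounds proves (b).

\section{Proof of Lemma~\ref{fano}}
Let $S$ be the support of $\theta$, and let $\mathcal A=\{k/2\le|S|\le3k/2\}$. Chebyshev's inequality gives $\Prb(\mathcal A)\ge3/4$, and $\theta\in\Theta$ on $\mathcal A$. Let $\mathcal F=\mathcal A\cap\{\|\hat\theta-\theta\|^2\le a^2k/16\}$ and $\hat S=\{j:\hat\theta_j>a/2\}$. On $\mathcal F$ we have $|S\triangle\hat S|\le k/4$, so $|\hat S|\le2k$ and $|S\cap\hat S|\ge k/4$.

If $\hat\theta$ were independent of $\theta$, the Chernoff bound would give $\mathcal F$ probability at most $(8ek/d)^{k/4}\le(k/d)^{k/8}$. By data processing, its true probability satisfies
\[
\Prb(\mathcal F)\le\frac{I(\theta;Y)+\log2}{(k/8)\log(d/k)}\le\frac12 .
\]
Thus $\Prb(\mathcal A\setminus\mathcal F)\ge1/4$, and the worst-case error over $\Theta$ is at least $a^2k/64=ma/128$.

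\section{Proof of Lemma~\ref{layer}}
We divide the unit shift between the new and the old noise, in the spirit of the shifted divergence arguments of \cite{fmtt,ac}. Condition on all counts. In one coordinate, let $A$ be the new noise and $B$ the old noise. Let $O\in\{0,1\}$ be a function of $A$, and put $\tilde A=A+1-O$, so that $A+B+1=\tilde A+(B+O)$. Compare the pairs $(\tilde A,B+O)$ and $(A,B)$. Data processing, the chain rule and convexity give
\[
D(P_{A+B+1}\|P_{A+B})\le D(P_{\tilde A}\|P_A)+\Prb(O=1)\,D(P_{B+1}\|P_B).
\]
The new count $M$ is independent of the old counts. After averaging over all counts, the new leakage is thus at most $\E D(P_{\tilde A\mid M}\|P_{A\mid M})+\Prb(O=1)K$.

\emph{Part (a).} Here $A=(M-2M_-)/(2h)$, where $M_-$ counts the negative signs. Take $O=\mathbf 1\{M_-<h\}$. Given $M$, the variable $\tilde A$ lies in the support of $A$, and every atom of $A$ has mass at least $2^{-M}$. So the expected divergence is at most $\E M\log2\le6h$. Since $M_-\sim\mathrm{Poisson}(4h)$, the Chernoff bound gives $\Prb(O=1)\le e^{-9h/8}\le e^{-h}$.

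\emph{Part (b).} If $M=0$, take $O=1$, so that $\tilde A=A$. If $M\ge1$, we may keep only one summand $A\sim\nu_w$, because further independent noise cannot increase the divergence. Then take $O=\mathbf 1\{A=w\}$. The normalizing constant $S_w$ of $\nu_w$ is at least $\max\{19,2w^3/3\}$. Hence $\Prb(O=1)\le e^{-3}+1/19\le1/8$. At each $x\in\{-w,\dots,w\}$, the masses of $\tilde A$ and $A$ differ by at most $4(w+1-|x|)/S_w$. Therefore
\[
D(P_{\tilde A}\|P_A)\le\chi^2(P_{\tilde A}\|P_A)\le16(2w+1)/S_w\le72/w^2 .
\]

\section{Proof of Lemma~\ref{star}}
We follow the probability of detecting a coordinate as its count increases, as in private partition selection \cite{part,hm2}. Here only an average information constraint is available.

By the bound $m/n$, we may assume $\Lambda\ge20$. Put $\rho=d/(mn)$, $y=\max\{1,\epsilon/m\}$ and $\ell=\lfloor\Lambda/10\rfloor\ge2$. Since $\rho\le e^n$, we have $\log n\ge\log^*(\log n)\ge\Lambda-2\ge2\ell$. Set
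\[
a=\ell/n,\qquad k=\lfloor m/a\rfloor\ge m/(2a),\qquad b=\lfloor d/k\rfloor\ge\rho .
\]
Then $a\le1/2$ and $a\le1/\log n\le1/\log\log\rho$.

Take $k$ disjoint blocks of $b$ coordinates. Independently in each block, give one uniformly chosen coordinate the value $a$. All other coordinates are zero, so $\theta\in\Theta$. Choose a block and a user $i$ uniformly, and let $J$ be the nonzero coordinate of that block. Let $S$ indicate that $J$ is the first maximizer of $\hat\theta$ in the block. Put
\[
N=\sum_lU_{lJ},\qquad B=U_{iJ},\qquad N'=N-B,\qquad q_c=\Prb(S=1\mid N=c).
\]
Given the block and $N=0$, the samples are independent of $J$. Hence $q_0=1/b\le1/\rho$.

The bit $B$ is independent of $\theta$, the block and $i$. Given these, $(S,N')$ is a function of $(\hat\theta,U_{-i})$. So \eqref{split}, with $\epsilon$ in place of $\eta$, gives $I(B;S\mid N')\le\epsilon/k$. Also $B\sim\mathrm{Bernoulli}(a)$ is independent of $N'$. Since $i$ is uniform, $B$ is independent of $S$ given $N$, so $\Prb(S=1\mid B=u,N'=c)=q_{c+u}$. It follows that
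\[
I(B;S\mid N'=c)\ge a\,\kl\big(q_{c+1}\,\|\,aq_{c+1}+(1-a)q_c\big)\ge a\Big(q_{c+1}\log\frac1{a+q_c}-\log2\Big).
\]
For $0\le c<2\ell$ we have $\binom{n-1}ca^c\ge4^{-c}$ and $(1-a)^n\ge4^{-\ell}$, so $\Prb(N'=c)\ge64^{-\ell}$. Therefore
\begin{equation}\label{rec}
q_{c+1}\log\frac1{a+q_c}\le\log2+\frac{64^\ell\epsilon}{ka}\le A:=3\cdot64^\ell y,\qquad 0\le c<2\ell .
\end{equation}

Define $z_0=\log\log\rho$ and $z_{c+1}=\log\log z_c$. We have $2A\le e^{6\ell}y$, and $xx'\le e^{\max\{x,x'\}}$ for $x,x'\ge1$. Hence $\log^*(2A)\le\log^*y+\ell+3$. On the other hand,
\[
\log^*z_{2\ell}=\log^*\rho-4\ell-2\ge\log^*y+6\ell-2>\log^*(2A).
\]
So $z_c>2A\ge4$ for all $c\le2\ell$.

We now show by induction that $\max\{a,q_c\}\le1/z_c$ for $c\le2\ell$. This holds at $c=0$. If it holds at some $c<2\ell$, then $a\le1/z_{c+1}$, and \eqref{rec} gives
\[
q_{c+1}\le\frac A{\log(z_c/2)}\le2Ae^{-z_{c+1}}\le z_{c+1}e^{-z_{c+1}}\le\frac1{z_{c+1}} .
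\]
In particular $q_c\le1/2$ for $c\le2\ell$. Markov's inequality gives $\Prb(N\le2\ell)\ge1/2$, so $\Prb(S=0)\ge1/4$. When $S=0$, the squared error in the chosen block is at least $a^2/2$. The Bayes error is therefore at least $ka^2/8\ge m\ell/(16n)\gtrsim m\Lambda/n$.
\end{document}
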